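# Privacy Amplification Vanishes under Unlimited Synthetic Data Release from Deep Generators Trained with DP-SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Pierquin et al. (2026) showed that synthetic data from a linear generator privatized by output perturbation can be more private than the generator itself, however many records are released. They asked whether this extends to nonlinear generators trained with DP-SGD. We answer this question for tanh networks of any depth and any output dimension whose first hidden layer is no wider than the latent space or the other hidden layers. For DP-SGD with Gaussian initialization and a loss that respects the symmetries of the generator, *unlimited synthetic data has exactly the same privacy loss as the final weights*, for every pair of datasets. The proof rests on a new identifiability theorem: with Gaussian latent noise, even a scalar output distribution determines all the weights of a generic network, up to its symmetries. We obtain it from the singularities that saturated neurons create in the output distribution. Under output perturbation, in contrast, we show that amplification persists at every depth.

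## 1 Introduction

Differentially private (DP) synthetic data is commonly produced by training a generative model with DP-SGD (Abadi et al., 2016) and sampling from it. The guarantee reported for the samples is the one proved for the weights, by post-processing. The weights are often never published, however, and audits that see only the samples tend to detect less leakage than audits that see the model (Annamalai et al., 2024). This suggests that withholding the model may amplify privacy.

Pierquin et al. (2025) proved such an amplification for a few records from a linear generator with output perturbation. Pierquin et al. (2026) then removed the limit on the number of records. They showed that an unlimited release is equivalent to releasing the Gram matrix of the weights. For bounded parameters and small sensitivity, this divides the privacy loss by a factor of the order of the latent dimension $d$. Their audits of variational autoencoders showed similar trends, and they named the extension to such models as a key open direction: *does amplification under unlimited release hold for a deep generator trained with DP-SGD?*

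To answer, one must know exactly what the output distribution of a deep network reveals about its weights. This is least clear in the regime where amplification is expected, where $d$ is large and the generator is far from injective. Our contributions are as follows.

- We prove that **the output distribution determines the generator up to a rotation of the latent space** (Theorem 4.1). This holds for a generic tanh layer of width at most $d$ followed by any real-analytic map satisfying a Morse condition, even with scalar output. For tanh networks, it determines the weights up to symmetries (Theorem 4.2).
- We deduce the **exact privacy loss of unlimited release** for every training algorithm whose output has a density. It is the loss of publishing the weights after applying a random symmetry (Theorem 5.1).
- We show that **DP-SGD gains nothing** (Theorem 5.3). From the synthetic data alone, an adversary can draw a parameter vector with exactly the law of the trained weights.
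- We show that **output perturbation still gains at every depth**, with an explicit amplification factor (Theorem 5.4).

Complete proofs are in the Appendix.

These results locate the source of the phenomenon. **For these networks, amplification under unlimited release is amplification by symmetrization.** Output perturbation centers its noise at one point of an orbit of equivalent parameters, and sampling hides which point was used. DP-SGD from a Gaussian initialization already outputs a uniform point of its orbit, so sampling has nothing more to hide.

## 2 Setting and Overview of our Results

**Rényi Differential Privacy.** For $\alpha>1$, let $D_\alpha(P,Q)=\frac1{\alpha-1}\log\mathbb E_Q[(dP/dQ)^\alpha]$, with the same notation for random variables. Rényi DP bounds this divergence between the outputs on adjacent datasets $\mathcal D,\mathcal D'$ (Mironov, 2017). We call two mechanisms *equivalent* if each can be simulated from the output of the other by a randomized map that does not depend on the dataset. Equivalent mechanisms have the same Rényi divergences, $(\varepsilon,\delta)$ guarantees and trade-off functions.

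**The setting: synthetic data and deep generators.** A parameter $\theta=(A_l,b_l)_{l\le L+1}$ in the Euclidean space $\Theta$ defines

$$u^0=z,\qquad u^l=\tanh(A_lu^{l-1}+b_l)\in\mathbb R^{m_l}\quad(1\le l\le L),\qquad f_\theta(z)=A_{L+1}u^L+b_{L+1}\in\mathbb R^k .$$

Activations of this type are recommended for private training (Papernot et al., 2021). Let $P_\theta$ be the law of $f_\theta(Z)$ for $Z\sim\mathcal N(0,I_d)$. The depth $L\ge1$ and the output dimension $k\ge1$ are arbitrary. Unless stated otherwise, we assume

$$2\le m_1\le\min\{d,m_2,\dots,m_L\}.\tag{1}$$

This covers constant-width and expanding networks as soon as $d\ge m_1$, and in particular the regime $d\to\infty$.

A training algorithm outputs weights $V$ on $\mathcal D$ and $W$ on $\mathcal D'$. The curator releases $Y_V^{n}=(f_V(Z_1),\dots,f_V(Z_n))$, where the seeds $Z_i$ are independent and hidden. Everything below also holds if independent Gaussian noise of known covariance is added to each record, since this convolution is injective on distributions.

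**Definition 2.1 (Amplification factor).** When $0<D_\alpha(V,W)<\infty$, we set $\eta(n)=D_\alpha(Y_V^n,Y_W^n)/D_\alpha(V,W)\le1$.

**Definition 2.2 (Symmetries).** Let $\mathcal G$ be the compact group of tuples $Q=(Q_0,\dots,Q_L)$, where $Q_0\in O(d)$ and the other $Q_l$ are signed permutation matrices. It acts orthogonally on $\Theta$ by

$$A_l\mapsto Q_lA_lQ_{l-1}^\top,\qquad b_l\mapsto Q_lb_l,\qquad\text{with } Q_{L+1}=I.$$

The *symmetrization* of $V$ is $\bar V=QV$, where $Q$ is uniform on $\mathcal G$ and independent of $V$.

Since $f_{Q\theta}(z)=f_\theta(Q_0^\top z)$, we have $P_{Q\theta}=P_\theta$.

**Summary of our main result.** The table compares our results with those of Pierquin et al. (2026). In units of the noise, $R$ bounds the norm of all the parameters and $r$ bounds the norm of the parameters attached to one neuron.

| | Linear generators (prior work) | Deep generators (this work) |
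|---|---|---|
| Unlimited release is equivalent to | the Gram matrix | the symmetrized weights |
| Output perturbation | $\eta\lesssim R^2/(R^2+d)$, locally | $\eta\lesssim r^2$ |
| DP-SGD | open | $\eta(n)\to1$ for every pair of datasets |

The closest work on noisy SGD is by Min and Shen (2026). They derive a Gaussian approximation of the optimal attack as the training set grows, assuming nonsingular Fisher information and inactive clipping. Its attenuation factor tends to one with the release size. Our result is exact for every training set, number of steps and clipping threshold, and it proves the identifiability it needs.

## 3 Relationship between saturated neurons and the output distribution

This section presents our two tools. They apply to any generator of the form

$$f(z)=g(\tanh(Az+b)),\qquad A\in\mathbb R^{m\times d},\quad m\ge2,$$

where $g$ is real analytic on a neighborhood of the cube $[-1,1]^m$.

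A point $p$ of the cube has *saturated* coordinates $J=\{j:|p_j|=1\}$ and *free* coordinates $F=J^c$. For scalar $g$, the point is *critical* if $\partial_jg(p)=0$ for all $j\in F$. In particular, every vertex is critical.

**Definition 3.1 (Regular generator).** A scalar $g$ is *Morse* if:

- (a) at every critical point, $\partial_jg\ne0$ for all $j\in J$, and the Hessian in the free coordinates is invertible;
- (b) no vertex has the same value as another critical point.

A generator $f$ with values in $\mathbb R^k$ is *regular* if $\psi^\top g$ is Morse for almost every $\psi\in\mathbb R^k$ and $AA^\top$ is *non-resonant*. The latter means that it is positive definite and that its entries on and above the diagonal are linearly independent over $\mathbb Q$.

Write $f(Z)=G(X)$, where $X=2AZ\sim\mathcal N(0,\Sigma)$, $\Sigma=4AA^\top$ and $G(x)=g(\tanh(x/2+b))$. For a critical point $p$, let $s_j=p_j$ on $J$ and $s_j=0$ on $F$, and put

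$$q(p)=s^\top\Sigma^{-1}s .$$

Each critical point contributes a singular part to the law of $f(Z)$ at the value $g(p)$. We describe it in the variable $\tau=\log(y-g(p))$.

**Proposition 3.2 (Singular parts).** *Let $f$ be regular and scalar. Each critical point $p$ has an associated function $\Psi_p$, defined in (4) and holomorphic in a left half-plane, with the following properties.*

1. *For every $y_0\in\mathbb R$, the possibly empty sum $\sum_{p:\,g(p)=y_0}\Psi_p$ depends only on the law of $f(Z)$.*
2. *On each vertical line, $|\Psi_p(\tau)|\le C\exp\big(\tfrac12q(p)(\operatorname{Im}\tau)^2+C|\operatorname{Im}\tau|\big)$.*

The proof adapts steepest descent for integrals with boundaries (Pham, 1983; Delabaere and Howls, 2002) to a Gaussian weight on a cube whose faces lie at infinity.

Near a vertex $s$, the difference $f(Z)-g(s)$ is a power series in the correlated lognormal variables $e^{-s_jX_j}$. Our second tool concerns its linear term.

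**Proposition 3.3 (Sums of lognormals).** *Let $X\sim\mathcal N(0,\Sigma)$ with $\Sigma$ non-resonant. Let $v=(e^{X_j})_j$ and $S=\sum_jc_jv_j$, with all $c_j$ real and nonzero.*

1. *Among such pairs $(\Sigma,c)$ of any dimension, the moments $\mathbb E S^n$ determine $(\Sigma,c)$ up to a permutation of the coordinates.*
2. *If a polynomial $P$ satisfies $\mathbb E[S^nP(v)]=0$ for all $n\ge0$, then $P=0$.*

The term of largest variance is known to govern the right tail of a lognormal sum (Asmussen and Rojas-Nandayapa, 2008). We expand the moments around this term to all orders.

## 4 From Outputs to Weights

We can now state the nonlinear counterpart of the Gram reduction.

**Theorem 4.1 (The output distribution determines the generator).** *Let $f,f':\mathbb R^d\to\mathbb R^k$ be regular generators such that $f(Z)$ and $f'(Z)$ have the same law. Then $m=m'$, and there are $U\in O(d)$ and a signed permutation $\Pi$ such that*

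$$A'U=\Pi A\qquad\text{and}\qquad f'(Uz)=f(z)\quad\text{for all }z\in\mathbb R^d .$$

The theorem is nonparametric in $g$. For $k=1$, a distribution on the line determines an analytic function of $m$ variables.

The idea is to look at a vertex that maximizes $q$. Its singular part grows so fast on vertical lines that only a vertex of the same kind can reproduce it in the other generator. Maximality also makes the vector $(s_j(\Sigma^{-1}s)_j)_j$ positive, a condition familiar from left tails of lognormal sums (Gulisashvili and Tankov, 2016). This positivity lets us separate the singular part degree by degree. Degree one gives $\Sigma$ by Proposition 3.3(1). The higher degrees give the Taylor series of $g$ at the vertex by Proposition 3.3(2).

Almost every tanh network satisfying (1) is regular. Combining this with the theorem of Fefferman (1994), which recovers a generic tanh network from the function it computes, gives the following.

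**Theorem 4.2 (The output distribution determines the weights).** *Under (1), there is a set $\Theta_0\subset\Theta$ with Lebesgue-null complement such that, for $\theta,\theta'\in\Theta_0$,*

$$P_\theta=P_{\theta'}\iff\theta'\in\mathcal G\theta .$$

**On earlier identifiability results.** Fefferman's theorem needs the inputs as well as the outputs, whereas here the seeds are hidden. For hidden seeds, Kivva et al. (2022) treat piecewise affine generators under injectivity conditions. They restrict to $d\le k$, and consider identifiability unlikely for $d>k$ without stronger assumptions. Chen et al. (2023) treat polynomial generators with many outputs. Manring and Huang (2026) study analytic mixtures of Laplace-like sources, whose densities have kinks. Our latent density is analytic, and the singularities come from saturation.

## 5 Privacy Amplification in Deep Synthetic Data Generation

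Genericity costs nothing in private learning, because Gaussian noise puts the weights in $\Theta_0$ with probability one.

**Theorem 5.1 (Exact privacy loss of unlimited release).** *Assume (1), and assume that the trained weights have a Lebesgue density for every dataset. Then releasing $Y_V^\infty$ is equivalent to releasing $\bar V$, through maps that depend only on the architecture. In particular,*

$$D_\alpha(Y_V^n,Y_W^n)\ \uparrow\ D_\alpha(\bar V,\bar W)\qquad(n\to\infty).$$

It is classical that the orbit is sufficient for a family of invariant laws (Farrell, 1962). The content of Theorem 5.1 is that the samples reveal the entire orbit.

**Definition 5.2 (Symmetric DP-SGD).** Let $\vartheta$ consist of $\theta$ and any auxiliary parameters, such as those of a discriminator. DP-SGD runs $T\ge1$ steps

$$\vartheta_{t+1}=(1-\beta_t)\vartheta_t-\gamma_t\Big(\sum_{x\in B_t}\operatorname{clip}_C\nabla_\vartheta\mathcal L(\vartheta_t;x,\xi_t)+\sigma N_t\Big),$$

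where $\gamma_t,\sigma>0$ and $\beta_t$ is a weight decay. The minibatches $B_t$, the internal randomness $\xi_t$ and the standard Gaussian vectors $N_t$ are drawn independently. The output is the generator part of $\vartheta_T$.

We call the algorithm *symmetric* if $\mathcal G$ also acts orthogonally on the auxiliary parameters, and acts on $\xi_t$, in such a way that the laws of $\vartheta_0$ and $\xi_t$ are invariant and

$$\mathcal L(Q\vartheta;x,Q\xi)=\mathcal L(\vartheta;x,\xi).$$

The initial law is invariant when the entries are independent centered Gaussians, with one variance (possibly zero) for each weight matrix and each bias vector. The loss is invariant whenever it uses the generator only through $P_\theta$, or through samples from fresh Gaussian seeds. This covers likelihood, adversarial, kernel and optimal transport losses. It is also invariant for a variational autoencoder with isotropic Gaussian posterior, by rotating the encoder's mean.

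Gradient methods are known to preserve orthogonal symmetries (see, e.g., Ng, 2004). Clipping and isotropic noise preserve them too, which gives our main result.

**Theorem 5.3 (No amplification for DP-SGD).** *Under (1), for symmetric DP-SGD, releasing unlimited synthetic data is equivalent to releasing the final weights. For all datasets $\mathcal D,\mathcal D'$ and all $\alpha>1$,*

$$\sup_nD_\alpha(Y_V^n,Y_W^n)=D_\alpha(V,W).$$

*Any Rényi or $(\varepsilon,\delta)$ guarantee that holds for all release sizes also holds for the weights.*

**On pairwise and worst-case statements.** The negative result of Pierquin et al. (2026) is a supremum over parameters of unbounded norm. Theorem 5.3 holds for each pair of datasets, for arbitrarily large $d$, and with weight decay. Its proof also applies to linear generators for all $d$ and $k$, since their output covariance determines the $O(d)$-orbit of the weights.

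The common value in Theorem 5.3 need not decrease with $d$. Take full batches, a constant step, no weight decay, zero initial biases and the invariant loss $x\,(b_{L+1})_1$ with $x\in\{-C,C\}$. For adjacent datasets, the value is then $2\alpha TC^2/\sigma^2$, which is exactly the composition bound.

**On other optimizers.** Adam, sign-symmetric non-Gaussian initializations and diagonal variational posteriors respect the neuron symmetries, but not all latent rotations. If the weights have a density, Theorem 5.1 then says that unlimited release is equivalent to publishing every parameter, with $A_1$ replaced by $A_1A_1^\top$. Only the latent basis stays hidden.

We finally turn to output perturbation, whose output law is not invariant. The *block* of a hidden neuron is the vector formed by its incoming weights, its bias and its outgoing weights.

**Theorem 5.4 (Amplification for output perturbation).** *Let the widths and $d$ be arbitrary. Let $V=\theta+N$ and $W=\theta'+N$, where $N$ is standard Gaussian, $\Delta=\|\theta-\theta'\|>0$, and $\theta,\theta'$ have the same output bias. Suppose that every block of $\theta$ and $\theta'$ has norm at most $r$. If $\alpha\ge2$ and $12\alpha r\Delta\le1$, then*

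$$\eta(n)\le128\,r^2\qquad\text{for all }n\le\infty .$$

For parameters of norm $R$ spread evenly over layers of width $m$, this gives $\eta=O(R^2/m)$ at any depth. The output bias has to be excluded: it is fixed by $\mathcal G$, so under (1) the samples reveal its noisy value exactly.

## 6 Conclusion and limitations

For deep tanh generators with a wide latent space, unlimited synthetic data reveals the weights up to symmetry. Withholding the model therefore helps exactly as much as symmetrizing it. This can be a large gain for output perturbation, and it is no gain for symmetric DP-SGD. For the latter, a guarantee better than that of the final weights must use a limit on the number or the precision of the records.

Our results are information-theoretic. They give neither an efficient attack nor the rate at which $\eta(n)$ approaches one, which may be very slow. The identifiability proof uses a tanh first layer with $m_1\le d$, and it does not cover ReLU networks. It also needs real-valued records. In the audits of Pierquin et al. (2026), a record takes one of eight values, so an unlimited release reveals only seven numbers. Those experiments do not conflict with Theorem 5.3.

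# Appendix

Throughout, $K=\Sigma^{-1}$, and $\rho$ is the density of $\mathcal N(0,\Sigma)$, extended to an entire function on $\mathbb C^m$. It satisfies

$$|\rho(x)|=\rho(\operatorname{Re}x)\exp\big(\tfrac12\operatorname{Im}x^\top K\operatorname{Im}x\big).\tag{2}$$

Exponentials, logarithms and quotients of vectors are taken coordinatewise. We use $\log(-1)=i\pi$ and $\sqrt{-1}=i$. The constant $C$ may change from line to line.

## A Relationship between saturated neurons and the output distribution

### A.1 Proof of Proposition 3.2

The critical set is closed, and its points are isolated by condition (a), so it is finite. The law of $f(Z)$ determines the Cauchy transform

$$\mathcal C(y)=\int_{\mathbb R^m}\frac{\rho(x)\,dx}{G(x)-y},\qquad\operatorname{Im}y<0 .$$

The function $G$ is holomorphic and bounded on a thin tube around $\mathbb R^m$. We deform the contour while $\operatorname{Im}y$ is very negative, so that no pole is met. All imaginary shifts will be bounded, so by (2) there are no boundary terms at infinity.

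Call a term *negligible* if it extends holomorphically to $\{\operatorname{Im}y<\delta\}$ for some $\delta>0$. Any part of a contour on which $\operatorname{Im}G\ge\delta$ gives a negligible term.

**Step 1: local coordinates.** Fix a critical point $p$. After changing the signs of some coordinates of $x$, and changing $\Sigma$ accordingly, $p$ corresponds to $x_j=-\infty$ for $j\in J$. Then $q(p)=\mathbf 1_J^\top K\mathbf 1_J$, and the $v_j=e^{x_j}$, $j\in J$, are analytic coordinates on the cube near $p$.

By (a), a real affine change of variables $x_F\mapsto w$ gives

$$G-g(p)=H(v,w)=\sum_{j\in J}c_jv_j+\sum_{j\in F}c_jw_j^2+H_1(v,w).$$

Here all $c_j$ are real and nonzero, and $c_j=\pm1$ for $j\in F$. The remainder $H_1$ is a convergent real power series whose monomials $v^\beta w^\gamma$ satisfy $|\beta|+|\gamma|/2\ge3/2$. With $\mathsf n=\sum_J|c_jv_j|+\sum_F|w_j|^2$, we have $H_1=O(\mathsf n^{3/2})$.

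In the coordinates $(x_J,w)$, let $\xi_p$ be the vector field with components $\operatorname{sign}c_j$ on $J$ and $c_jw_j$ on $F$. The shift $x\mapsto x+i\kappa\xi_p$ acts on real points by

$$v_j\mapsto v_je^{i\kappa\operatorname{sign}c_j},\qquad w_j\mapsto w_j(1+i\kappa c_j).$$

Let $0\le\kappa\le1$. After the shift, the two leading sums have total imaginary part at least $\kappa\mathsf n/2$, with $\mathsf n$ evaluated at the real point. The imaginary part of $H_1$ vanishes at $\kappa=0$ and has $\kappa$-derivative $O(\mathsf n^{3/2})$. So on a neighborhood of $p$ that does not depend on $\kappa$,

$$\operatorname{Im}G(x+i\kappa\xi_p)\ge\kappa\mathsf n/4,\qquad\text{and hence}\qquad\xi_p\cdot\nabla G\ge\mathsf n/4 .$$

**Step 2: a global deformation.** Put $u=\tanh(x/2+b)$. The field $\xi_0=\nabla g(u)$ satisfies

$$\xi_0\cdot\nabla G=\tfrac12\sum_j(1-u_j^2)(\partial_jg(u))^2,$$

which is positive at every noncritical point of the closed cube. Glue $\xi_0$ and the $\xi_p$ with a smooth partition of unity on the closed cube. The resulting field $\xi$ is bounded, has bounded derivative in $x$, and equals $\xi_p$ on a neighborhood of each $p$.

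Outside these neighborhoods, $\xi\cdot\nabla G\ge c_0>0$ by compactness, so $\operatorname{Im}G(x+i\kappa\xi)\ge c_0\kappa-C\kappa^2$. Fix a small $\kappa>0$. By Stokes' theorem, we may replace $\mathbb R^m$ by the contour $\{x+i\kappa\xi(x)\}$. On it, $\operatorname{Im}G$ is bounded below by a positive constant outside any neighborhood of the critical set.

Up to a negligible term, we are thus left with one integral for each $p$, over a product of segments

$$v_j\in(0,\epsilon]\,e^{i\kappa\operatorname{sign}c_j},\qquad w_j\in[-\epsilon,\epsilon]\,(1+i\kappa c_j),$$

where $\epsilon>0$ is as small as we wish.

**Step 3: alignment.** On these segments, each nonzero term $c_jv_j$ or $c_jw_j^2$ has argument in $[\kappa,\pi-\kappa]$. Whenever this holds and $\epsilon$ is small, $\operatorname{Im}H\ge\frac12\mathsf n\sin\kappa$. Rotate the segments one at a time until all these arguments equal $\pi/2$. On the arcs swept by the outer endpoints, $\mathsf n$ is bounded below, so these arcs are negligible.

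The new contour has the polar coordinates

$$x_j=\lambda+\log\omega_j-\log c_j\quad(j\in J),\qquad w_j=e^{\lambda/2}\omega_j/\sqrt{c_j}\quad(j\in F).\tag{3}$$

Here $\lambda=\log\mathsf n+i\pi/2$, and $\omega$ ranges over the real vectors with $\omega_J>0$ and $\sum_J\omega_j+\sum_F\omega_j^2=1$. At negligible cost, we keep only the part $\operatorname{Re}\lambda\le\tau_0$, with $\tau_0$ very negative.

By scaling, $dx=C_pe^{|F|\lambda/2}\,d\lambda\,\nu(d\omega)$ for a constant $C_p$ and a positive measure $\nu$. For every $c>0$ we have $\int e^{-c|\log\omega_J|^2}d\nu<\infty$. To see this, integrate over a unit interval of $\operatorname{Re}\lambda$ and return to Cartesian coordinates. At a vertex,

$$C_p=1,\qquad\nu(d\omega)=\frac{d\omega_1\cdots d\omega_{m-1}}{\omega_1\cdots\omega_m}.$$

**Step 4: the output as a coordinate.** Formula (3) defines $x(\lambda,\omega)$ for all complex $\lambda$. In a left half-plane we have $H=e^\lambda(1+O(e^{\lambda/2}))$, and the last factor is holomorphic in $e^{\lambda/2}$ near $0$, uniformly in $\omega$. By the inverse function theorem, the equation $H=e^\tau$ has a solution

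$$\lambda(\tau,\omega)=\tau+O(e^{\tau/2}),$$

whose correction term is holomorphic in $e^{\tau/2}$ on a disc independent of $\omega$. Define

$$\Psi_p(\tau)=C_p\int\rho\big(x(\lambda,\omega)\big)\,e^{|F|\lambda/2}\,\frac{\partial\lambda}{\partial\tau}\,\nu(d\omega),\qquad\lambda=\lambda(\tau,\omega).\tag{4}$$

By dominated convergence, $\Psi_p$ is holomorphic in a left half-plane. On a vertical line, $\operatorname{Re}x_J=\log\omega_J+O(1)$, $x_F$ is bounded, and $\operatorname{Im}x=(\operatorname{Im}\tau)\mathbf 1_J+O(1)$. Claim 2 follows from (2).

For each $\omega$, change variables from $\lambda$ to $\tau$ and straighten the path to $\Gamma=(-\infty,\tau_0]+i\pi/2$. This adds a short segment at the right end. On it, $\operatorname{Im}e^\tau$ has a positive lower bound independent of $\omega$, so it is negligible. The remaining double integral converges absolutely, by (2) in Cartesian coordinates. Therefore

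$$\mathcal C(y)=\sum_p\int_\Gamma\frac{\Psi_p(\tau)\,d\tau}{g(p)+e^\tau-y}+\text{a negligible term}.$$

It follows that $\mathcal C$ continues analytically to $\{\operatorname{Im}y<\delta\}$ minus finitely many vertical slits, which start at the critical values. By the Plemelj formula, its jump at the point $y_0+e^\tau$ above $y_0$ is $2\pi i\,e^{-\tau}\sum_{p:\,g(p)=y_0}\Psi_p(\tau)$. Uniqueness of analytic continuation gives claim 1. ∎

### A.2 Proof of Proposition 3.3

The diagonal entries of $\Sigma$ are distinct. Relabel so that $\Sigma_{11}$ is the largest, and put $2\delta=\Sigma_{11}-\max_{j\ge2}\Sigma_{jj}$. For $j\ge2$, let

$$\kappa_j=\Sigma_{11}-\Sigma_{1j}>0,\qquad R_j=(c_j/c_1)e^{X_j-X_1}.$$

Write $S^n=c_1^ne^{nX_1}(1+\sum_jR_j)^n$. Tilting the Gaussian by $e^{nX_1}$ shifts its mean to $n\Sigma e_1$. For every monomial $v^\beta$, this gives

$$\mathbb E[S^nv^\beta]=c_1^n\,e^{n^2\Sigma_{11}/2+n(\Sigma\beta)_1}\sum_{\gamma\in\mathbb N^{m-1}}\frac{n(n-1)\cdots(n-|\gamma|+1)}{\gamma!}\,e^{-n\kappa\cdot\gamma}\,\mathbb E[R^\gamma v^\beta].\tag{5}$$

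Only the terms with $|\gamma|\le n$ contribute. For these, put $\hat\gamma=(n-|\gamma|,\gamma)$. By convexity,

$$\hat\gamma^\top\Sigma\hat\gamma\le n\sum_j\hat\gamma_j\Sigma_{jj}\le n^2\Sigma_{11}-2\delta n|\gamma| .$$

Hence, with $C$ depending on $\beta$, $c$ and $\Sigma$,

$$e^{-n\kappa\cdot\gamma}\,|\mathbb E[R^\gamma v^\beta]|\le C^{|\gamma|+1}e^{(\hat\gamma^\top\Sigma\hat\gamma-n^2\Sigma_{11})/2}\le C^{|\gamma|+1}e^{-\delta n|\gamma|}.$$

For each $M$, the terms of the sum with $|\gamma|\ge M$ therefore total $O((Cne^{-\delta n})^M)$. So (5) is an asymptotic expansion as $n\to\infty$.

*Claim 2.* The sum in (5) tends to $\mathbb Ev^\beta>0$. The numbers $(\Sigma\beta)_1$ are distinct by non-resonance. If $P\ne0$, its monomial with the largest $(\Sigma\beta)_1$ dominates, and $\mathbb E[S^nP(v)]\neq0$ for large $n$.

*Claim 1.* Take $\beta=0$. The leading behavior $c_1^ne^{n^2\Sigma_{11}/2}$ determines $\Sigma_{11}$ and $c_1$. The remaining expansion has distinct exponents $\kappa\cdot\gamma$ tending to infinity, and the coefficient of each is a polynomial in $n$ of degree exactly $|\gamma|$. Such an expansion is unique.

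The exponents whose coefficient has degree one are the $\kappa_j$, which gives $m$ and fixes the labels. The coefficients then give every $\mathbb ER^\gamma$. The linear and quadratic parts of $\gamma\mapsto\log|\mathbb ER^\gamma|$ give $|c_j/c_1|$ and the covariance matrix of $(X_j-X_1)_j$. The sign of $c_j/c_1$ is that of $\mathbb ER_j$. Together with $\Sigma_{11}$ and $\kappa$, these determine $\Sigma$ and $c$. ∎

## B From Outputs to Weights

### B.1 A uniqueness lemma

Let $\mathcal A$ be the set of functions on $\{\operatorname{Re}\tau<0\}$ of the form

$$\tau^n\int_0^\infty e^{\tau r}\chi(r)\,dr,$$

where $n\in\mathbb N$ and $\chi$ is complex valued, real analytic on $(0,\infty)$ and bounded in modulus by a polynomial. Integration by parts raises $n$, so $\mathcal A$ is a vector space. It is closed under multiplication by $\tau$. The same integration by parts shows that $\mathcal A$ contains $\int_0^\infty e^{\tau r}\chi(r)\,dr$ for every integrable analytic $\chi$.

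Below, a *ray* is a half-line from $0$ into the open left half-plane.

**Lemma B.1.** *A function in $\mathcal A$ that decays exponentially along a ray is zero.*

*Proof.* The function $I(\tau)=\int_0^\infty e^{\tau r}\chi(r)\,dr$ is bounded on $\{\operatorname{Re}\tau\le-1\}$. For some $\delta>0$, the function $e^{-\delta\tau}I(\tau)$ is bounded on the line $\operatorname{Re}\tau=-1$ and on the part of the ray beyond it, and it is of exponential type. The ray cuts the half-plane into two sectors of opening less than $\pi$. By the Phragmén–Lindelöf principle, $|I(\tau)|\le Ce^{\delta\operatorname{Re}\tau}$ on the whole half-plane.

Invert the Laplace transform $\tau^{-2}I(\tau)$ on the line $\operatorname{Re}\tau=-M$. This shows that the second primitive of $\chi$ at $r$ is $O(e^{M(r-\delta)})$. Letting $M\to\infty$ gives $\chi=0$ on $(0,\delta)$, and then everywhere by analyticity. ∎

We also use **Carlson's theorem** (Titchmarsh, 1939, §5.8): a function that is holomorphic and of exponential type in a closed half-plane, and decays exponentially in both directions along its boundary, is zero.

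### B.2 Proof of Theorem 4.1

Assume first that $k=1$. Primes denote the objects attached to $f'$.

**Step 1: choice of a vertex.** Let $q$ be the largest value of $q(p)$ over the critical points of both generators. We may assume that $f$ attains it.

If $s_j=0$, the quadratic form $K$ has average $s^\top Ks+K_{jj}$ at the two points $s\pm e_j$. Since all vertices are critical, only vertices can attain $q$, in either generator. Let $p$ be such a vertex for $f$, and change signs so that it corresponds to $x=(-\infty,\dots,-\infty)$. Put $a=K\mathbf 1$, so that $q=\sum_ja_j$. Comparing with the neighboring vertices gives $q-4a_j+4K_{jj}\le q$. Hence

$$a_j>0\quad\text{for all }j .$$

**Step 2: expansion of the singular part.** Near $p$, write $G=g(p)+H(v)$ with $H(v)=c\cdot v+O(|v|^2)$. In (4), $\omega$ now ranges over the open simplex. Since $H(e^\lambda\omega/c)$ is a power series in $e^\lambda$, we have $\lambda=\tau+E(e^\tau,\omega)$. Here $E(t,\omega)=O(t)$ is holomorphic for $|t|\le t_0$, uniformly in $\omega$, and its Taylor coefficients are polynomials in $\omega$.

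Put $\zeta=\log\omega-\log c$ and treat $t$ as an independent variable:

$$\Psi(\tau,t)=\int\rho\big((\tau+E)\mathbf 1+\zeta\big)\,(1+t\,\partial_tE)\,\nu(d\omega).\tag{6}$$

This function is entire in $\tau$, and $\Psi_p(\tau)=\Psi(\tau,e^\tau)$.

Let $v=e^X$ and $S=c\cdot v$. For a homogeneous polynomial $P$ of degree $e\geq 0$,

$$\int_{\mathbb R}\exp\big((n+e)\tau\big)\int P(\omega/c)\,\rho(\tau\mathbf 1+\zeta)\,\nu(d\omega)\,d\tau=\mathbb E[S^nP(v)].\tag{7}$$

Indeed, the left side is the integral of $(c\cdot\exp x)^nP(\exp x)\rho(x)$ over $\mathbb R^m-\log c$, and this contour can be shifted to $\mathbb R^m$.

Because $a>0$, the function $-a\cdot\log\omega$ is strictly convex on the simplex and tends to $+\infty$ at its boundary. Subtract its minimum to obtain $\varphi(\omega)\ge0$. Then $a\cdot\zeta=\mu-\varphi(\omega)$ for a constant $\mu\in\mathbb C$. Expanding the Gaussian exponent in (6) gives

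$$\Psi(\tau,t)=e^{-q\tau^2/2-\mu\tau}B(\tau,t),$$

$$B(\tau,t)=\int e^{\tau\varphi}\,\rho(\zeta)\,\exp\big(-q\tau E-\tfrac q2E^2-E\,a\cdot\zeta\big)\,(1+t\,\partial_tE)\,\nu(d\omega).$$

For $\operatorname{Re}\tau\le0$ we have $|e^{\tau\varphi}|\le1$, and $\rho(\zeta)$ has Gaussian decay in $\log\omega$. Thus

$$|B(\tau,t)|\le Ce^{C|\tau||t|}\qquad(\operatorname{Re}\tau\le0,\ |t|\le t_0).\tag{8}$$

Write $B(\tau,t)=\sum_NB_N(\tau)t^N$. Cauchy's estimates on the circle $|t|=t_0/(1+|\tau|)$ show that, as $\tau\to\infty$ along any ray,

$$B(\tau,e^\tau)=\sum_{N<M}B_N(\tau)e^{N\tau}+O\big(|\tau e^\tau|^M\big)\qquad\text{for every }M.\tag{9}$$

We claim that $B_N\in\mathcal A$. It is a finite sum of terms $\tau^j\int e^{\tau\varphi}h\,d\nu$, where $h$ is $\rho(\zeta)$ times a polynomial in $(\omega,\zeta)$. Each such $h$ is analytic and integrable. In polar coordinates around the minimizer of $\varphi$, the level set $\{\varphi=r\}$ is a graph over a sphere. By the implicit function theorem, this graph is jointly analytic in $r>0$ and in the direction. So the image of $h\,d\nu$ under $\varphi$ has an integrable density that is analytic on $(0,\infty)$, which proves the claim.

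Taking $P=1$ and $n=0$ in (7) gives $\int_{\mathbb R}\Psi(\tau,0)\,d\tau=1$. The entire function $B_0$ is therefore nonzero. By (9) and Lemma B.1,

$$B(\tau,e^\tau)\text{ is bounded along every ray, and decays exponentially along none.}\tag{10}$$

**Step 3: the other generator has a matching vertex.** By condition (b) and Proposition 3.2(1), $\Psi_p$ is the sum of the $\Psi'_{p'}$ over the critical points with $g'(p')=g(p)$.

Suppose that all of these have $q'(p')<q$, which includes the case where there are none. By Proposition 3.2(2), the function

$$B(\tau,e^\tau)=e^{q\tau^2/2+\mu\tau}\Psi_p(\tau)$$

then has Gaussian decay on a vertical line. By (8), it is of exponential type to the left of that line. Carlson's theorem makes it zero, which contradicts (10).

So some such $p'$ has $q'(p')=q$. By Step 1 it is a vertex with $a'>0$, and by (b) it is the only critical point of $g'$ with that value. Step 2 applies to it, and in a left half-plane

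$$B(\tau,e^\tau)=e^{(\mu-\mu')\tau}B'(\tau,e^\tau).$$

**Step 4: separation of the degrees.** If $\mu\ne\mu'$, choose a ray along which $\operatorname{Re}((\mu-\mu')\tau)\ne0$. One of $B(\tau,e^\tau)$ and $B'(\tau,e^\tau)$ then decays exponentially along it, against (10). So $\mu=\mu'$.

Suppose that $B_j=B_j'$ for all $j<N$. By (9), $B_N-B_N'=O(|\tau|^{N+1}e^\tau)$ on the negative real axis. This difference lies in $\mathcal A$, so it is zero by Lemma B.1. By induction,

$$\Psi(\tau,t)=\Psi'(\tau,t)\qquad\text{for all }\tau\in\mathbb C\text{ and all small }t.\tag{11}$$

**Step 5: the Gram matrix.** Setting $t=0$ in (11) and using (7) gives $\mathbb ES^n=\mathbb ES'^n$ for all $n$. Sign changes preserve non-resonance, so Proposition 3.3(1) applies. After a permutation of the coordinates, $m=m'$, $\Sigma=\Sigma'$ and $c=c'$.

**Step 6: the Taylor series.** Suppose that $H\ne H'$. Let $P\ne0$ be the lowest homogeneous part of $H-H'$, of degree $N+1\ge2$. The functions $E$ and $E'$ are defined by

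$$H(te^E\omega/c)=t=H'(te^{E'}\omega/c),$$

so $E-E'=-t^NP(\omega/c)+O(t^{N+1})$. By (6), the coefficient of $t^N$ in $\Psi-\Psi'$ is

$$-(\partial_\tau+N)\Phi(\tau),\qquad\text{where}\quad\Phi(\tau)=\int P(\omega/c)\,\rho(\tau\mathbf 1+\zeta)\,\nu(d\omega).$$

This coefficient vanishes by (11), so $\Phi$ is a multiple of $e^{-N\tau}$. Since $\Phi$ is integrable on $\mathbb R$, it is zero. Now (7) gives $\mathbb E[S^nP(v)]=0$ for all $n$, which contradicts Proposition 3.3(2).

Thus $H=H'$. The analytic functions $G$ and $G'$ agree on an open set, hence on $\mathbb R^m$. In the original coordinates, we have found a signed permutation $\Pi$ such that

$$\Sigma'=\Pi\Sigma\Pi^\top\qquad\text{and}\qquad G'(\Pi x)=G(x).\tag{12}$$

**Step 7: conclusion.** For general $k$, apply the scalar case to $\psi^\top f$ and $\psi^\top f'$, which is possible for almost every $\psi$. For each signed permutation with $\Sigma'=\Pi\Sigma\Pi^\top$, the vectors $\psi$ such that $\psi^\top G'\circ\Pi=\psi^\top G$ form a linear subspace. These finitely many subspaces cover almost all of $\mathbb R^k$, so one of them is $\mathbb R^k$. Hence (12) holds for every $k$.

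The matrices $A'$ and $\Pi A$ have the same Gram matrix, so $A'U=\Pi A$ for some $U\in O(d)$. Finally, $f'(Uz)=G'(2\Pi Az)=G(2Az)=f(z)$. ∎

### B.3 Proof of Theorem 4.2

**Lemma B.2.** *Under (1), $f_\theta$ is regular for almost every $\theta$.*

*Proof.* Since $d\ge m_1$, the image of $A_1\mapsto A_1A_1^\top$ contains the open cone of positive definite matrices. Singularity, and each of the countably many rational relations, is therefore the vanishing of a nonzero polynomial in $A_1$. So non-resonance holds almost everywhere.

For the Morse property it suffices to treat $k=1$. The general case follows by Fubini's theorem, since $A_{L+1}\mapsto\psi^\top A_{L+1}$ is a linear surjection for $\psi\ne0$.

Let $g_\theta$ map $u=u^1$ to the output. Let $\delta^l$ be the gradient of the output with respect to the preactivation of layer $l$, so that $\delta^{L+1}=1$. The gradient with respect to $u^l$ is $A_{l+1}^\top\delta^{l+1}$. For $2\le l\le L$, it vanishes if and only if $\delta^l=0$.

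Fix a relatively open face of the cube, with free coordinates $F$. Every pair $(\theta,u)$ with $u$ critical in this face lies in one of the sets

$$\mathcal Z_1=\{\delta^2\ne0,\ (A_2^\top\delta^2)_F=0\},\qquad\mathcal Z_l=\{\delta^{l+1}\ne0,\ A_{l+1}^\top\delta^{l+1}=0\}\quad(2\le l\le L).$$

We can vary $A_{l+1}$ and compensate in $b_{l+1}$ so that the next preactivation stays fixed. This leaves $\delta^{l+1}$ unchanged and moves $A_{l+1}^\top\delta^{l+1}$ in any direction. So $\mathcal Z_1$ is a submanifold of codimension $|F|$, and $\mathcal Z_l$ is one of codimension $m_l$ for $l\geq2$. For $j\notin F$, the part of $\mathcal Z_1$ where also $\partial_jg=0$ has codimension $|F|+1$.

Project these manifolds to $\Theta$. By Sard's theorem, almost every $\theta$ avoids the images of those of codimension greater than $|F|$, and is a regular value for the others.

On $\mathcal Z_1$, being a regular value means that the free Hessian is invertible. A set $\mathcal Z_l$ with $l\ge2$ remains only if $|F|=m_1=m_l$. In that case, let $M$ be the Hessian of the output with respect to $u^l$, and let $T=\partial u^l/\partial u$. Regularity says that the product $MT$ of these square matrices is invertible. So the Hessian $T^\top MT$ of $g_\theta$ is invertible. This proves (a).

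For (b), the nondegenerate critical points are covered by countably many smooth local functions $u(\theta)$. Let $s\ne u(\theta)$ be a vertex. By criticality, the derivatives of $g_\theta(s)-g_\theta(u(\theta))$ in $b_2$ and in $A_2$ are

$$\delta^2(s)-\delta^2(u)\qquad\text{and}\qquad\delta^2(s)s^\top-\delta^2(u)u^\top .$$

Under (a) we have $\delta^2(s)\ne0$, so they cannot both vanish. The two values therefore coincide only on a null set. ∎

We use the following form of the **theorem of Fefferman (1994)**. Consider two fully connected tanh networks such that, in every layer of each network:

- the biases are nonzero and have distinct absolute values;
- the weights are nonzero;
- any two weights leaving the same node have an irrational ratio.

If the networks compute the same function, then they differ by permutations and sign changes of hidden neurons. Fefferman also applies the activation to the output, which makes no difference because it is injective.

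Let $\Theta_0$ be the set of $\theta$ that satisfy these conditions and for which $f_\theta$ is regular. Its complement is null by Lemma B.2.

Let $\theta,\theta'\in\Theta_0$ with $P_\theta=P_{\theta'}$, and take $U$ and $\Pi$ from Theorem 4.1. Replace $A_1'$ by $A_1'U=\Pi A_1$ in $\theta'$. The new network lies in $\mathcal G\theta'$ and computes $f_\theta$. It still satisfies Fefferman's conditions, because $A_1$ does. It therefore lies in $\mathcal G\theta$. The converse was noted after Definition 2.2. ∎

## C Privacy amplification in deep generators

### C.1 Proof of Theorem 5.1

Since $P_{\bar V}=P_V$, sampling from $\bar V$ simulates $Y_V^\infty$.

For the other direction, choose compact sets $\Theta_1\subset\Theta_2\subset\cdots$ inside $\Theta_0$ whose union has full measure. The map $\mathcal G\theta\mapsto P_\theta$ is continuous from the metrizable space $\Theta/\mathcal G$ to the probability measures on $\mathbb R^k$ with the weak topology. By Theorem 4.2, it is injective on the orbits that meet $\Theta_0$. It is thus a homeomorphism on the image of each $\Theta_j$, $j\geq1$, and it has a Borel inverse on the union of these images.

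Given an infinite sequence of records, take the weak limit of its empirical measures, apply this inverse, and output a uniform point of the resulting orbit. Output $0$ if a step is undefined. Almost surely the limit is $P_V$, and $V\in\bigcup_{j\geq1}\Theta_j$ because $V$ has a density. So the output has the law of $\bar V$.

Finally, along an increasing sequence of $\sigma$-algebras, Rényi divergence increases to its value on the $\sigma$-algebra they generate (van Erven and Harremoës, 2014). This gives the stated limit. ∎

### C.2 Proof of Theorem 5.3

Fix $Q\in\mathcal G$. Since the action is orthogonal, invariance of the loss gives

$$\nabla\mathcal L(Q\vartheta;x,Q\xi)=Q\,\nabla\mathcal L(\vartheta;x,\xi).$$

Clipping and weight decay commute with $Q$. So replacing $(\vartheta_0,(\xi_t),(N_t))$ by $(Q\vartheta_0,(Q\xi_t),(QN_t))$, with the same minibatches, replaces every iterate $\vartheta_t$ by $Q\vartheta_t$. This replacement preserves the joint law of the inputs. Hence $QV$ has the law of $V$, and so does $\bar V$.

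Given the past, the last iterate is a nondegenerate Gaussian vector, so $V$ has a density. Theorem 5.1 now gives the equivalence and the identity of the Rényi divergences. An $(\varepsilon,\delta)$ inequality that holds for every $n$ extends to $Y^\infty$ by approximating events with cylinder sets, and then to the weights by post-processing. ∎

### C.3 Proof of Theorem 5.4

Write $M_v=\frac12\mathcal N(v,I)+\frac12\mathcal N(-v,I)$.

**Lemma C.1.** *Let $\|v\|,\|w\|\le r\le1$ and $\delta=\|v-w\|$. If $\alpha>1$ and $4\alpha r\delta\le1$, then $D_\alpha(M_v,M_w)\le16\alpha r^2\delta^2$.*

*Proof.* We use Herbst's argument, with the Gaussian log-Sobolev and Talagrand inequalities (Ledoux, 2001). The function $\Lambda=\log(dM_v/dM_w)$ is even. Its gradient $v\tanh\langle v,x\rangle-w\tanh\langle w,x\rangle$ is bounded and satisfies

$$\|\nabla\Lambda(x)\|\le\delta\,|\langle w,x\rangle|+r\,|\langle v-w,x\rangle| .$$

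Let $\gamma_w=\mathcal N(w,I)$. For $1\le a\le\alpha$, let $\pi_a\propto e^{a\Lambda}\gamma_w$ and $I_a^2=\mathbb E_{\pi_a}\|\nabla\Lambda\|^2$. The two inequalities give

$$\tfrac12\mathcal W_2(\pi_a,\gamma_w)^2\le\mathrm{KL}(\pi_a,\gamma_w)\le\tfrac12a^2I_a^2,$$

where $\mathcal W_2$ is the Wasserstein distance. So every unit linear form has $L^2(\pi_a)$ norm at most $\sqrt2+aI_a$. It follows that $I_a\le2r\delta(\sqrt2+aI_a)$, and hence $I_a^2\le32r^2\delta^2$.

The function $h(a)=a^{-1}\log\mathbb E_{\gamma_w}e^{a\Lambda}$ satisfies $h'(a)=a^{-2}\mathrm{KL}(\pi_a,\gamma_w)\le16r^2\delta^2$. Since $\Lambda$ is even, $h(1)=0$ and $D_\alpha(M_v,M_w)=\alpha h(\alpha)/(\alpha-1)$. The claim follows. ∎

We may assume that $128r^2\le1$. Let $\theta''$ agree with $\theta'$ on the blocks of the odd hidden layers, and with $\theta$ elsewhere. Put $V''=\theta''+N$, $\Delta_1=\|\theta-\theta''\|$ and $\Delta_2=\|\theta''-\theta'\|$, so that $\Delta_1^2+\Delta_2^2=\Delta^2$.

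The odd blocks are disjoint, and changing the sign of any one of them is an element of $\mathcal G$. Independent random signs turn these blocks into independent mixtures of the form $M_v$, and full symmetrization is a post-processing of the result. Lemma C.1 and additivity give

$$D_{2\alpha}(\bar V,\bar V'')\le32\alpha r^2\Delta_1^2 .$$

The vectors $\theta''$ and $\theta'$ differ only within the blocks of the even hidden layers. These blocks are also disjoint, and they have norm at most $\sqrt2\,r$. The same argument gives

$$D_{2\alpha-1}(\bar V'',\bar W)\le64\alpha r^2\Delta_2^2 .$$

In both cases, the hypothesis $12\alpha r\Delta\le1$ ensures that the lemma applies. By the weak triangle inequality (Mironov, 2017), for $\alpha\ge2$,

$$D_\alpha(\bar V,\bar W)\le\frac{\alpha-1/2}{\alpha-1}D_{2\alpha}(\bar V,\bar V'')+D_{2\alpha-1}(\bar V'',\bar W)\le64\alpha r^2\Delta^2=128r^2D_\alpha(V,W).$$

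The synthetic data is a post-processing of the symmetrized weights for any widths, which completes the proof. ∎
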